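# On practical stability of discounted economic MPC under dissipativity and controllability: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwenkel, Briem, Müller, and Allgöwer showed that suitably discounted economic model predictive control (E-MPC) without terminal conditions renders an optimal periodic orbit practically asymptotically stable. Their setting comprises continuous data, compact constraints, strict dissipativity with a continuous storage function, local controllability at the orbit, and reachability of the orbit in bounded time from every admissible state. We give a short, self-contained proof of this theorem. A shift by one time step shows that the value function almost solves the average-cost Bellman equation, and stability follows from this fact without a turnpike analysis. In the same setting, the proof also covers non-minimal orbits and every non-increasing Lipschitz discount function that runs from one to zero.

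**Keywords:** Economic model predictive control, discounting, dissipativity, practical asymptotic stability.

## 1 Introduction

In economic model predictive control (E-MPC), the stage cost measures performance rather than the distance to a reference, so stability does not follow from the cost alone. The usual link is strict dissipativity, which turns the stage cost into a positive definite rotated cost [1], [2]. For optimal steady states, dissipativity and controllability give practical asymptotic stability even without terminal conditions [4], [5]. For optimal periodic orbits, the same scheme can fail for arbitrarily long horizons [9]. Schwenkel et al. removed this obstruction with a linear discount in [13] and with a broad class of discount functions in [12, Theorem 1]. The latter theorem is the subject of this paper.

The proof in [12] takes the value function of a second, rotated optimal control problem as Lyapunov function. It establishes a weak turnpike property and tracks the phase of optimal trajectories to evaluate weighted averages as Riemann sums. It then splices three candidate solutions at turnpike times, and it imports several lemmas from [9] and [13]. We know of no simpler proof in later work. The convergence analysis of discounted value functions in [7] invokes the averaging lemma of [12], and the stability result for non-minimal orbits in [8] requires terminal conditions.

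In this work, we prove the theorem from two observations, under the same dissipativity, compactness, controllability, and reachability assumptions.

1. Deleting or prepending one input shows that the value function almost solves the average-cost Bellman equation. Summation by parts bounds the error.
2. The sum of value function and storage function, minus its minimum, then serves as a practical Lyapunov function. One Bellman inequality gives the decrease and places the minimizer near the orbit. The other, summed along a path to the minimizer, gives the upper bound.

The turnpike property, the phase tracking, the splicing, and the second optimal control problem all drop out, and no result from the MPC literature is used. Three hypotheses of [12] also become unnecessary: minimality of the orbit, piecewise continuous differentiability of the discount, and the condition on its final slope.

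Several ingredients have precedents. The upper Bellman inequality is the statement of [12, Lemma 1], which we prove differently. Sublevel sets of value function plus storage function are used for recursive feasibility in [13, Theorem 8], and an exact Bellman equation for the limit of the linearly discounted value functions appears in [7, Corollary 11]. Controlling a time shift by the total variation of the weights is classical in summability theory [6] and is used in dynamic programming by Renault [10, Lemma 2.2]. We apply it to the decrements of the discount. Subtracting the infimum of a value function is familiar from average-cost control [11]. Finally, [8, Proposition 12] locates the minimizer of a rotated terminal cost through its decrease condition, and we use an approximate version of that step.

*Outline.* The assumptions and the controller are given in Section 2. Section 3 derives the theorem from two lemmas, whose proofs form Appendix A. Section 4 evaluates the error term for some discounts, and Section 5 concludes.

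*Notation.* We write $\mathbb N=\{0,1,\dots\}$, $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, and $[k]_p$ for $k$ modulo $p$. Norms are Euclidean. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$, and $\mathcal K_\infty$ of its unbounded members. The class $\mathcal L$ consists of the non-increasing sequences with limit zero. A function $\gamma(r,k)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and of class $\mathcal L$ in $k$. Horizons $N$ are positive integers.

## 2 Problem setup

The system is
$$x(k+1)=f\big(x(k),u(k)\big),\qquad x(k)\in\mathbb X\subseteq\mathbb R^n,\quad u(k)\in\mathbb U\subseteq\mathbb R^m,$$
with stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$. Its solution from $x$ under an input sequence or feedback $u$ is $x_u(k,x)$. For $K\in\mathbb N\cup\{\infty\}$, the set $\mathbb U^K(x)$ contains the input sequences of length $K$ that keep all resulting states in $\mathbb X$. The feasible state-input pairs form the set $\mathbb Y:=\{(x,u)\in\mathbb X\times\mathbb U: f(x,u)\in\mathbb X\}$. The asymptotic average performance is
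$$J_\infty^{\rm av}(x,u):=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell\big(x_u(k,x),u(k)\big).$$

**Definition 1 (Periodic orbit).** A *$p$-periodic orbit* is a map $\Pi=(\Pi_{\mathbb X},\Pi_{\mathbb U}):\mathbb I_{[0,p-1]}\to\mathbb X\times\mathbb U$ with $f(\Pi(k))=\Pi_{\mathbb X}([k+1]_p)$ for all $k$. It is *minimal* if $\Pi_{\mathbb X}$ is injective. We set
$$\|(x,u)\|_\Pi:=\min_k\|(x,u)-\Pi(k)\|,\qquad \|x\|_{\Pi_{\mathbb X}}:=\min_k\|x-\Pi_{\mathbb X}(k)\|,$$
so that $\|x\|_{\Pi_{\mathbb X}}\le\|(x,u)\|_\Pi$.

The assumptions are numbered as in [12]. Assumptions 2–5 are the ones made there, while Assumptions 1 and 6 are weaker.

**Assumption 1 (Periodic orbit).** A $p^\star$-periodic orbit $\Pi^\star$ is given. Its average cost is $\ell^\star:=\frac1{p^\star}\sum_{k=0}^{p^\star-1}\ell(\Pi^\star(k))$.

**Assumption 2 (Strict dissipativity).** For some continuous $\lambda:\mathbb X\to\mathbb R$ and some $\underline\alpha\in\mathcal K_\infty$, the rotated stage cost satisfies
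$$\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda\big(f(x,u)\big)\ge\underline\alpha\big(\|(x,u)\|_{\Pi^\star}\big)\quad\text{on }\mathbb Y.\tag{1}$$

**Assumption 3 (Continuity and compactness).** The set $\mathbb X\times\mathbb U$ is compact, and $f$ and $\ell$ are continuous.

**Assumption 4 (Local controllability).** There are $\kappa>0$, $M_1\in\mathbb N$, and $\alpha_c\in\mathcal K_\infty$ with the following property. Whenever $x,y\in\mathbb X$ are within distance $\kappa$ of the same point of $\Pi^\star_{\mathbb X}$, some $u\in\mathbb U^{M_1}(x)$ achieves $x_u(M_1,x)=y$ and
$$\big\|\big(x_u(k,x),u(k)\big)\big\|_{\Pi^\star}\le\alpha_c\big(\max\{\|x\|_{\Pi^\star_{\mathbb X}},\|y\|_{\Pi^\star_{\mathbb X}}\}\big),\qquad k\in\mathbb I_{[0,M_1-1]}.$$

**Assumption 5 (Finite-time reachability).** There is an integer $M_2\ge1$ such that every $x\in\mathbb X$ can be steered feasibly, in at most $M_2$ steps, to a state $x'$ with $\|x'\|_{\Pi^\star_{\mathbb X}}\le\kappa$.

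In [12], $\Pi^\star$ is also required to be minimal and to have the least average cost among periodic orbits. The second property follows by summing (1) along any orbit.

We fix $\bar\lambda:=\sup_{\mathbb X}|\lambda|$ and a constant $c>0$ with $\tilde\ell\le c$ on $\mathbb Y$. The non-negative values of $\tilde\ell$ sum to zero along $\Pi^\star$, so $\tilde\ell$ vanishes on $\Pi^\star$. This has two elementary consequences.

First, there is $\overline\alpha\in\mathcal K_\infty$ with
$$\tilde\ell(x,u)\le\overline\alpha\big(\|(x,u)\|_{\Pi^\star}\big)\quad\text{on }\mathbb Y.\tag{2}$$
Indeed, let $g(r)$ be the maximum of $\tilde\ell$ over the points of $\mathbb Y$ within distance $r$ of $\Pi^\star$. Then $g$ is non-decreasing, and $g(r)\to0$ as $r\to0$ by continuity. Hence $\overline\alpha(r):=r+\int_1^2g(rs)\,\mathrm ds$ is a suitable choice.

Second, by Assumptions 4 and 5, any $x\in\mathbb X$ can be steered onto the orbit in at most $M_1+M_2$ steps and can then follow it forever. The resulting input $\bar u\in\mathbb U^\infty(x)$ satisfies
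$$\sum_{k=0}^\infty\tilde\ell\big(x_{\bar u}(k,x),\bar u(k)\big)\le(M_1+M_2)c.\tag{3}$$
In particular, every feasible finite input sequence has a feasible infinite continuation.

### 2.1 Discounted economic MPC

At the current state $x$, the controller solves
$$V_N^\beta(x):=\min_{u\in\mathbb U^N(x)}J_N^\beta(x,u),\qquad J_N^\beta(x,u):=\sum_{k=0}^{N-1}\beta\big(\tfrac kN\big)\,\ell\big(x_u(k,x),u(k)\big).$$
The minimum exists because $\mathbb U^N(x)$ is non-empty and compact and the cost is continuous. We select any minimizer $u_x^\star$ and define the feedback $\mu_N^\beta(x):=u_x^\star(0)$. For an infinite input sequence, $J_N^\beta$ is evaluated on its first $N$ entries.

**Assumption 6 (Discount function).** The function $\beta:[0,1]\to[0,1]$ is non-increasing and Lipschitz continuous with constant $L_\beta$, with $\beta(0)=1$ and $\beta(1)=0$.

In [12], $\beta$ must in addition be piecewise continuously differentiable with $\limsup_{\xi\to1}\beta'(\xi)<0$.

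## 3 Main result

The following theorem contains [12, Theorem 1]. A single function $\gamma$ serves all horizons.

**Theorem 1 (Practical asymptotic stability).** *Under Assumptions 1–6, there are $\gamma\in\mathcal{KL}$ and $\varepsilon\in\mathcal L$ such that for all $N\ge1$, $x\in\mathbb X$, and $k\in\mathbb N$,*
$$\Big\|\Big(x_{\mu_N^\beta}(k,x),\,\mu_N^\beta\big(x_{\mu_N^\beta}(k,x)\big)\Big)\Big\|_{\Pi^\star}\le\max\big\{\gamma(\|x\|_{\Pi^\star_{\mathbb X}},k),\,\varepsilon(N)\big\}.\tag{4}$$

*Proof.* Our Lyapunov function is
$$W_N(x):=V_N^\beta(x)+\lambda(x)-\min_{y\in\mathbb X}\big(V_N^\beta(y)+\lambda(y)\big)\ge0.$$
The minimum is attained, since $J_N^\beta(y,u)+\lambda(y)$ is continuous on the compact set $\{(y,u):y\in\mathbb X,\ u\in\mathbb U^N(y)\}$. For $(x,v)\in\mathbb Y$, define the Bellman residual
$$\begin{aligned}R_N(x,v)&:=\ell(x,v)-\ell^\star+V_N^\beta\big(f(x,v)\big)-V_N^\beta(x)\\&\phantom{:}=\tilde\ell(x,v)+W_N\big(f(x,v)\big)-W_N(x).\end{aligned}\tag{5}$$
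The two observations from the introduction take the following form and are proved in Appendix A.

**Lemma 1 (Approximate Bellman equation).** *Under Assumptions 1–6, there is $\delta\in\mathcal L$ such that for all $N\ge1$,*
$$R_N(x,v)\ge-\delta(N)\qquad\text{for all }(x,v)\in\mathbb Y,\tag{6}$$
$$R_N\big(x,\mu_N^\beta(x)\big)\le\delta(N)\qquad\text{for all }x\in\mathbb X.\tag{7}$$
*This remains true if $\lambda$ is only bounded instead of continuous.*

**Lemma 2 (Upper bound).** *Under Assumptions 1–6, there are $\alpha_W\in\mathcal K_\infty$, $\eta\in\mathcal L$, and $N_0\ge1$ such that*
$$W_N(x)\le\alpha_W\big(\|x\|_{\Pi^\star_{\mathbb X}}\big)+\eta(N)\qquad\text{for all }x\in\mathbb X,\ N\ge N_0.\tag{8}$$

Fix $N\ge N_0$, $x\in\mathbb X$, and $k\in\mathbb N$, and abbreviate $\delta=\delta(N)$ and $\eta=\eta(N)$. Let $(x_i,u_i)$ be the closed-loop trajectory from $x$, and let $r_i:=\tilde\ell(x_i,u_i)$. By (5) and (7), we have $r_i-\delta\le W_N(x_i)-W_N(x_{i+1})$. Since $W_N\ge0$, summation gives
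$$\sum_{i=j}^k(r_i-\delta)\le W_N(x_j)\qquad\text{for all }j\in\mathbb I_{[0,k]}.\tag{9}$$
Set
$$s:=\frac{\alpha_W(\|x\|_{\Pi^\star_{\mathbb X}})}{k+1}+\eta+2\delta.$$
By (8) and (9) with $j=0$, the mean of $r_0,\dots,r_k$ is at most $s$. Hence there is a largest $j\in\mathbb I_{[0,k]}$ with $r_j\le s$, and (1) yields $\|x_j\|_{\Pi^\star_{\mathbb X}}\le\underline\alpha^{-1}(s)$. For this $j$, the first summand in (9) is at least $-\delta$ and all later ones are positive. Therefore,
$$r_k\le W_N(x_j)+2\delta\le\alpha_W\big(\underline\alpha^{-1}(s)\big)+\eta+2\delta\le\alpha_W\big(\underline\alpha^{-1}(s)\big)+s.$$
Using (1) again, we obtain $\|(x_k,u_k)\|_{\Pi^\star}\le\chi(s)$, where $\chi\in\mathcal K_\infty$ is defined by $\chi(t):=\underline\alpha^{-1}\big(\alpha_W(\underline\alpha^{-1}(t))+t\big)$. As $\chi(a+b)\le\max\{\chi(2a),\chi(2b)\}$, this proves (4) for $N\ge N_0$ with
$$\gamma(r,k):=\chi\Big(\frac{2\alpha_W(r)}{k+1}\Big),\qquad\varepsilon(N):=\chi\big(2\eta(N)+4\delta(N)\big).$$
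For $N<N_0$, set $\varepsilon(N):=\max\{\varepsilon(N_0),\operatorname{diam}(\mathbb X\times\mathbb U)\}$, which makes (4) trivial. Then $\gamma\in\mathcal{KL}$ and $\varepsilon\in\mathcal L$. ∎

The performance guarantee needs only Lemma 1.

**Corollary 1 (Asymptotic average performance).** *Let Assumptions 1–6 hold, where $\lambda$ need only be bounded instead of continuous. Then $J_\infty^{\rm av}(x,\mu_N^\beta)\le\ell^\star+\delta(N)$ for all $x\in\mathbb X$ and $N\ge1$, with $\delta\in\mathcal L$ from Lemma 1.*

*Proof.* Summing (7) along the closed loop gives
$$\sum_{k=0}^{T-1}\ell(x_k,u_k)\le T\big(\ell^\star+\delta(N)\big)+V_N^\beta(x)-V_N^\beta(x_T).$$
Since $V_N^\beta$ is bounded on $\mathbb X$, the claim follows after dividing by $T$ and letting $T\to\infty$. ∎

*Remark 1.* Corollary 1 uses neither minimality of $\Pi^\star$ nor continuity of $\lambda$, which confirms the conjecture in [12, Remark 2]. Practical stability of non-minimal orbits was conjectured for the linear discount in [13]. Theorem 1 establishes it when the orbit is reachable from all of $\mathbb X$, whereas [13] also allows reachability from a subset only. For a non-minimal orbit, (4) bounds the distance to the orbit's state-input pairs but does not prescribe the order in which its loops are traversed (cf. [8, Example 2]).

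## 4 Examples

The proof of Lemma 1 uses the decrements $d_k:=\beta(\frac{k-1}N)-\beta(\frac kN)$ for $k\in\mathbb I_{[1,N]}$, with $d_k:=0$ otherwise. It gives
$$\delta(N)=\bar\lambda\sup_{N'\ge N}\omega_{N'}+O(N^{-1/2}),\qquad\omega_N:=\sum_{k\ge0}|d_{k+1}-d_k|.$$
The quantity $\omega_N$ is often easy to compute.

*Example 1 (Concave and convex discounts).* If $\beta$ satisfies Assumption 6 and is concave or convex, then $d_1,\dots,d_N$ is monotone. Thus $\omega_N=2\max_kd_k\le2L_\beta/N$, and the error in Corollary 1 is $O(N^{-1/2})$. This covers the discounts $1-\xi$, $\min\{1,2-2\xi\}$, and $1-\xi^q$ with $q\ge1$ from [12]. It also covers $(1-\xi)^2$, which the slope condition of [12] excludes.

*Example 2 (Weights that can fail).* Without discounting, the weight drops from one to zero in a single step. Then $d_N=1$ is the only non-zero decrement, and $\omega_N=2$. For the staircase weights of [12, Example 1] and even $N$, the decrements alternate between $2/N$ and $0$, so again $\omega_N=2$. In both known failure cases, $\omega_N$ therefore does not tend to zero.

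## 5 Conclusion and outlook

Under Assumptions 1–6, practical asymptotic stability of discounted E-MPC follows from an approximate Bellman equation, which comes from a one-step shift and summation by parts. The resulting error bounds are not claimed to be sharp, and the simulations in [12] show much faster convergence in particular examples. We have not treated orbits that are reachable from only part of $\mathbb X$, where recursive feasibility requires a separate argument.

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Extend $\beta$ to $\mathbb R$ by $1$ on $(-\infty,0)$ and by $0$ on $(1,\infty)$. Put $b_k:=\beta(k/N)$ and $d_k:=b_{k-1}-b_k$. All sums below run over $k\in\mathbb N$ unless stated otherwise and have finitely many non-zero terms. By Assumption 6,
$$d_0=0,\qquad0\le d_k\le L_\beta/N,\qquad\textstyle\sum_kd_k=1.$$
Given $x\in\mathbb X$ and $u\in\mathbb U^\infty(x)$, write $x_k:=x_u(k,x)$, and let $\ell_k$, $\tilde\ell_k$, $\lambda_k$ be the values of $\ell$, $\tilde\ell$, $\lambda$ at time $k$.

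*Summation by parts.* For finitely supported weights $w=(w_k)_{k\in\mathbb N}$, we have
$$\sum_kw_k(\lambda_k-\lambda_{k+1})=w_0\lambda_0+\sum_k(w_{k+1}-w_k)\lambda_{k+1}.$$
The definition of $\tilde\ell$ therefore gives
$$\Big|\sum_kw_k\tilde\ell_k-\sum_kw_k(\ell_k-\ell^\star)\Big|\le\bar\lambda\,\mathrm{TV}(w),\qquad\mathrm{TV}(w):=|w_0|+\sum_k|w_{k+1}-w_k|.\tag{10}$$
We will use (10) with $w=b$, where $\mathrm{TV}(b)=2$, and with $w=d$. Since $\beta$ is Lipschitz, $d_k=-\int_{(k-1)/N}^{k/N}\beta'(\xi)\,\mathrm d\xi$, and hence
$$\omega_N=\mathrm{TV}(d)\le\int_{\mathbb R}\big|\beta'(\xi+\tfrac1N)-\beta'(\xi)\big|\,\mathrm d\xi\to0\qquad\text{as }N\to\infty.\tag{11}$$
The limit is the standard fact that $\int_{\mathbb R}|h(\xi+t)-h(\xi)|\,\mathrm d\xi\to0$ as $t\to0$ for every integrable $h$ [3, Proposition 8.5]. For the piecewise continuously differentiable discounts of [12], it also follows directly from dominated convergence.

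*The shift.* Let $u^+(k):=u(k+1)$. Then $J_N^\beta(x_1,u^+)=\sum_{k\ge1}b_{k-1}\ell_k$ and $J_N^\beta(x,u)=\ell_0+\sum_{k\ge1}b_k\ell_k$. Subtracting and using $\sum_kd_k=1$ yields
$$\ell_0-\ell^\star+J_N^\beta(x_1,u^+)-J_N^\beta(x,u)=\sum_kd_k(\ell_k-\ell^\star).\tag{12}$$

*Lower bound.* For $(x,v)\in\mathbb Y$, choose $u(0)=v$ and let $u^+$ be a feasible infinite continuation of $u^\star_{f(x,v)}$. Then $J_N^\beta(x_1,u^+)=V_N^\beta(x_1)$ and $J_N^\beta(x,u)\ge V_N^\beta(x)$. By (12), (10), and $\tilde\ell\ge0$,
$$R_N(x,v)\ge\sum_kd_k(\ell_k-\ell^\star)\ge-\bar\lambda\,\omega_N.$$

*Upper bound.* Now let $u$ be a feasible infinite continuation of $u_x^\star$. Then $J_N^\beta(x,u)=V_N^\beta(x)$ and $J_N^\beta(x_1,u^+)\ge V_N^\beta(x_1)$. By (12) and (10),
$$R_N\big(x,\mu_N^\beta(x)\big)\le\sum_kd_k\tilde\ell_k+\bar\lambda\,\omega_N.$$
Optimality gives $J_N^\beta(x,u)\le J_N^\beta(x,\bar u)$ for the input $\bar u$ from (3). Applying (10) with $w=b$ to both inputs, we obtain
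$$\sum_kb_k\tilde\ell_k\le(M_1+M_2)c+4\bar\lambda=:C.$$
Let $K$ be the first index with $b_K<1/\sqrt N$. For $k<K$, we have $d_k\le L_\beta/N\le L_\beta b_k/\sqrt N$. The remaining decrements sum to $d_K+b_K\le(L_\beta+1)/\sqrt N$. Since $0\le\tilde\ell_k\le c$, it follows that
$$\sum_kd_k\tilde\ell_k\le\frac{L_\beta C+(L_\beta+1)c}{\sqrt N}.$$

Thus (6) and (7) hold with
$$\delta(N):=\bar\lambda\sup_{N'\ge N}\omega_{N'}+\frac{L_\beta C+(L_\beta+1)c}{\sqrt N},$$
and $\delta\in\mathcal L$ by (11). Neither (3) nor the steps above use continuity of $\lambda$, so boundedness suffices. ∎

*Proof of Lemma 2.* Put $\sigma(N):=\underline\alpha^{-1}(\delta(N))$ and choose $N_0$ with $\sigma(N_0)\le\kappa$. Let $N\ge N_0$, and let $y\in\mathbb X$ satisfy $W_N(y)=0$. From (5), (7), and $W_N\ge0$ we get $\tilde\ell(y,\mu_N^\beta(y))\le\delta(N)$. Hence (1) gives $\|y\|_{\Pi^\star_{\mathbb X}}\le\sigma(N)\le\kappa$.

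Let $x\in\mathbb X$ and $r:=\|x\|_{\Pi^\star_{\mathbb X}}$. We steer $x$ to $y$ in four stages and record the rotated cost of each.

1. If $r>\kappa$, use Assumption 5 to reach a state $x'$ within distance $\kappa$ of $\Pi^\star_{\mathbb X}$. Otherwise, put $x':=x$. In both cases, $\|x'\|_{\Pi^\star_{\mathbb X}}\le\min\{r,\kappa\}$ and the cost is at most $M_2c\,r/\kappa$.
2. Use Assumption 4 to move from $x'$ to a nearest point of $\Pi^\star_{\mathbb X}$. By (2), the cost is at most $M_1\overline\alpha(\alpha_c(r))$.
3. Follow $\Pi^\star$ for fewer than $p^\star$ steps to a point of $\Pi^\star_{\mathbb X}$ nearest to $y$. The cost is zero.
4. Use Assumption 4 to move from there to $y$. By (2), the cost is at most $M_1\overline\alpha(\alpha_c(\sigma(N)))$.

By (5) and (6), $W_N$ drops in each step by at most the rotated cost of that step plus $\delta(N)$. Summing along the path and using $W_N(y)=0$ gives
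$$W_N(x)\le\underbrace{\frac{M_2c}{\kappa}\,r+M_1\overline\alpha\big(\alpha_c(r)\big)}_{=:\alpha_W(r)}+\underbrace{M_1\overline\alpha\big(\alpha_c(\sigma(N))\big)+(M_2+2M_1+p^\star)\,\delta(N)}_{=:\eta(N)}.$$
Here $\alpha_W\in\mathcal K_\infty$ does not depend on $N$, and $\eta\in\mathcal L$. ∎
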